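\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On Solving Linear Semi-Infinite Programs by Sparse Trigonometric Moments: Beyond the Rate $1/K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we approximate a linear semi-infinite program in $n\ge2$ variables by a semidefinite program whose matrix has order at most $K$ and whose constraints do not depend on the objective. For Lipschitz data, Xu, Desai and Yan obtained the error $\ln K/K$, and classical methods give $1/K$. Under fewer hypotheses than theirs, we obtain the error $K^{-1-1/\lfloor n/2\rfloor}$, up to logarithmic factors. If an optimal slack function grows at least quadratically away from finitely many points, the same program has error $K^{-2}$, up to logarithmic factors, for every $n$. For periodic data with Lipschitz derivatives, the two rates become $K^{-2-1/\lfloor n/2\rfloor}$ and $K^{-4}$. Moreover, for $n\ge3$ we give examples on which the new program is more accurate, by a power of $K$, than every Toeplitz program of degree $K$ and every system of $K$ linear inequalities.
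\end{abstract}

\noindent{\bf Keywords} Semi-Infinite Program $\cdot$ Trigonometric Moment $\cdot$ Semidefinite Program $\cdot$ Difference Set

\noindent{\bf Mathematics Subject Classification} 90C34 $\cdot$ 90C22 $\cdot$ 42A70

\section{Introduction}\label{s1}

This paper concerns the accuracy with which a semidefinite program of a given order can replace a linear semi-infinite program. Two kinds of replacement are in common use. In \emph{discretization}, one keeps $K$ of the constraints. On a uniform grid the error is $O(1/K)$ for Lipschitz data and $O(1/K^2)$ for smooth data \cite{Still,Shapiro}. If the feasible set is a convex body in $\R^n$, then $K$ well-chosen inequalities give the error $O(K^{-2/(n-1)})$ \cite{Dudley,BI}. The latter bound is no better than $1/K$ once $n\ge3$.

In the \emph{moment} approach of Xu, Desai and Yan \cite{XDY}, the data are replaced by their Fourier sums of degree $K$. The resulting constraint is expressed through a positive semidefinite Toeplitz matrix of order $K+1$. Their main theorem gives the error $\ln K/K$ for Lipschitz data. The logarithm disappears if Jackson means \cite{Jackson} are used instead of Fourier sums, so the rate to beat is $1/K$.

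Auxiliary variables offer a further possibility, which is studied in the theory of lifts of convex sets \cite{GPT}. Shitov \cite{Shitov} proved that every $N$-gon is a projection of a polytope with $O(N^{2/3})$ facets. Together with \cite{Dudley}, this gives the error $O(K^{-3})$ for bounded feasible sets in the plane. Kwan, Sauermann and Zhao \cite{KSZ} obtained $O(\sqrt N)$ facets for random polytopes in fixed dimension. For arbitrary Lipschitz data with $n\ge3$, we have found no bound in the literature with an exponent better than that of $1/K$. Here we prove such a bound for every $n\ge 3$.

Section \ref{s2} describes the results and the notations. Section \ref{s3} contains a lemma on trigonometric moments with frequencies in a difference set. In Section \ref{s4} we construct the semidefinite program, and in Section \ref{s5} we prove the error bounds. Section \ref{s6} compares the program with all Toeplitz programs and all discretizations, and Section \ref{s7} lists some open questions.

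\section{Motivation, Contributions, and Notations}\label{s2}

Let $T=[0,2\pi]$. We study the program
\[
(P)\qquad \min\ c^\top x\quad\text{s.t.}\quad s_x(t):=a_0(t)-\sum_{j=1}^n a_j(t)x_j\ge0\quad\forall t\in T .
\]
We assume $n\ge2$, since for $n=1$ the feasible set is an interval.

The semidefinite program $(TFP_K)$ of \cite{XDY} has a real matrix variable of order $2(K+1)$, and its constraints do not depend on $c$. We keep both features: the size of a program is the order of its matrix, and one set of constraints must serve every objective. The second requirement is essential, because for a single known objective at most $n$ constraints of $(P)$ already determine the optimal value under the hypotheses below.

A matrix of order $K$ has about $K^2$ entries, but a Toeplitz matrix contains only $2K+1$ real moments. Our program uses the remaining entries. With $m=\lfloor n/2\rfloor$, the errors compare as follows. The last two columns omit a power of $\ln K$.

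\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Data & \cite{XDY} & Uniform grid & Theorem \ref{main}(i) & Theorem \ref{main}(ii)\\
\hline
Lipschitz & $K^{-1}\ln K$ & $K^{-1}$ & $K^{-1-1/m}$ & $K^{-2}$\\
Lipschitz derivative & $K^{-2}\ln K$ & $K^{-2}$ & $K^{-2-1/m}$ & $K^{-4}$\\
\hline
\end{tabular}
\end{center}

\noindent Part (i) needs no hypothesis beyond those of \cite{XDY}. Part (ii) assumes a growth condition on one optimal slack function.

The proof writes a slack function $f\ge0$ as a constant multiple of $\int_0^\infty\tanh^2(f/\delta)\,d\delta$ and treats each scale $\delta$ separately. On a set of indices where $f+\delta$ varies by a bounded factor, $\tanh(f/\delta)$ is very close to a polynomial of low degree in suitable local coordinates. We divide the indices into about $K$ cells so that, for every $f$, only a fraction of about $K^{-1/m}$ of the cells fail to have this property. The exceptional cells are handled together by trigonometric polynomials with about $K$ frequencies taken from a difference set.

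Two ingredients are adapted from earlier work. The partition in Lemma \ref{part} is a multiplicative form of Matou\v sek's partition theorem for shallow hyperplanes \cite{Mat}, and its proof uses the reweighting method of Chazelle and Welzl \cite{CW}. Lemma \ref{singer} is the known equiangularity of characters indexed by a difference set \cite{XZG}. Small semidefinite factorizations of approximate identity matrices appear in Lee, Wei and de Wolf \cite{LWW}, and sums of squares with sparse frequency sets appear in \cite{FSP}.

The improvement is in the matrix order. Our program has up to $K^2$ linear equations, whereas $(TFP_K)$ has $2K+1$, and we make no claim about running time. For $n=2$ and a bounded feasible set, the bound from \cite{Shitov} is at least as good as part (i).

\medskip
{\bf Notations and Symbols:}

We write $F(P)$, $S(P)$ and $v(P)$ for the feasible set, the optimal set and the optimal value. We set $d=n+1$, $m=\lfloor n/2\rfloor$ and
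\[
\alpha(t)=(a_0(t),-a_1(t),\dots,-a_n(t))\in\R^d,
\]
so that $s_x=\ip{(1,x)}{\alpha}$. The norm $\|\cdot\|$ is Euclidean, and $B(0,R)$ is a closed ball. The letter $C$ denotes positive constants that depend only on $n$.

An integer $p\ge2$ will be chosen in terms of $K$ in Section \ref{s4}. We put
\[
M=2^p,\qquad N=M^2,\qquad Z=\{0,\dots,N-1\},\qquad t_i=2\pi i/N\quad(i\in Z).
\]
A function $f$ on $T$ is also regarded as the vector $(f_i)=(f(t_i))\in\R^Z$. For a subspace $V\subset\R^Z$, $\Sigma(V)$ is the cone of finite sums of pointwise squares of elements of $V$.

\section{Trigonometric Moments on a Difference Set}\label{s3}

Choose a prime $q$ with $M\le q\le2M$, and put $H=q^2+q+1$. By Singer's theorem \cite{Singer}, there is a set $\Lambda$ of $q+1$ residues modulo $H$ such that every nonzero residue equals $\lambda-\lambda'$ for exactly one pair $(\lambda,\lambda')\in\Lambda^2$. Let $\mathcal T\subset\R^Z$ be spanned by the constant $1$ and the functions
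\[
k\mapsto\cos(2\pi\lambda k/H),\qquad k\mapsto\sin(2\pi\lambda k/H),\qquad\lambda\in\Lambda .
\]
Then $\dim\mathcal T\le4M+3$.

\begin{lem}\label{singer}
There are a number $0<\beta\le1/M$ and complex functions $\phi_j$ $(j\in Z)$, with real and imaginary parts in $\mathcal T$, such that
\[
|\phi_j(k)|^2=\one[k=j]+\beta\qquad\forall j,k\in Z .
\]
\end{lem}

\begin{proof}
Write $e(z)=\exp(2\pi\sqrt{-1}\,z/H)$ and put $\phi_j(k)=H^{-1/2}\sum_{\lambda\in\Lambda}e(\lambda(k-j))$. Since $|k-j|<H$,
\[
H|\phi_j(k)|^2=\sum_{\lambda,\lambda'\in\Lambda}e((\lambda-\lambda')(k-j))
=q+\sum_{z=0}^{H-1}e(z(k-j))=q+H\,\one[k=j].
\]
Take $\beta=q/H$.
\end{proof}

\begin{rem}
If $y_z$ are the discrete trigonometric moments modulo $H$, then $(y_{\lambda-\lambda'})_{\lambda,\lambda'\in\Lambda}$ is a principal submatrix of their Toeplitz matrix. It has order $q+1$ and contains all $q^2+q+1$ moments. The price is the additive term $\beta$, which has to be paid once for each index treated in this way.
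\end{rem}

\section{Transforming the Semi-Infinite Program into a Semidefinite Program of Order $K$}\label{s4}

We first show how to group the constraints. Two classical facts are needed.

\begin{itemize}
\item[(F1)] (The $\epsilon$-net theorem \cite{HW}.) Let $\nu$ be a probability measure on a finite set $U_0\subset\R^d$, and let $0<\epsilon\le1/2$. There is a set $S\subset U_0$ with $|S|\le C\epsilon^{-1}\ln(1/\epsilon)$ that meets every open halfspace of measure at least $\epsilon$.
\item[(F2)] A polytope defined by $k$ inequalities in an $n$-dimensional affine space is a union of at most $Ck^m$ simplices, possibly degenerate, each spanned by $d$ of its points.
\end{itemize}

To see (F2), relax the inequalities by small generic positive amounts. This gives a simple $n$-polytope, which has at most $Ck^m$ vertices by the upper bound theorem \cite{McM}. Its barycentric subdivision has $n!$ simplices per vertex. Now let the relaxations tend to zero and pass to a subsequence along which the simplices converge.

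\begin{lem}\label{part}
Let $b\ge1$ be an integer, let $w_1,\dots,w_{bM}\in\R^d$ have norm at most $1$, and put
\[
U=\{u\in\R^d:\|u\|\le1,\ \ip u{w_k}\ge0\ \ \forall k\}.
\]
The indices $1,\dots,bM$ can be partitioned into $M$ groups of size $b$ such that, for every $u\in U$, all but at most $Cp^6M^{1-1/m}$ groups $G$ satisfy
\begin{equation}\label{good}
\max_{k\in G}\ip u{w_k}\le2\min_{k\in G}\ip u{w_k}+M^{-6}.
\end{equation}
\end{lem}

\begin{proof}
Let $U_0$ be a maximal $M^{-7}$-separated subset of $U$, so that $|U_0|\le(3M^7)^d$. Call a group \emph{bad} for $u_0\in U_0$ if \eqref{good} fails for $u_0$ with $M^{-7}$ in place of $M^{-6}$. If a group is not bad for $u_0$, and $\|u-u_0\|\le M^{-7}$, then \eqref{good} holds for $u$, because $4M^{-7}\le M^{-6}$. It is therefore enough to bound the number of bad groups for each element of $U_0$.

We form the groups one at a time. Give $u\in U_0$ the weight $2^z$, where $z$ is the number of groups formed so far that are bad for $u$. Let $\nu$ be the probability measure proportional to these weights. Suppose that $jb$ indices remain, where $1\le j\le M$, and put
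\[
\epsilon_j=C_1p^5j^{-1/m},
\]
with a large constant $C_1\ge1$ depending on $n$. We claim that some $b$ of the remaining indices form a group that is bad only on a set of $\nu$-measure at most $d\epsilon_j$.

If $\epsilon_j>1/2$, any group will do. Otherwise take $S$ from (F1) with $\epsilon=\epsilon_j$. Since $\epsilon_j\ge1/M$, we have $|S|+d\le Cp/\epsilon_j$. The cone
\[
\mathcal K=\{z\in\R^d:\ip uz\ge0\ \ \forall u\in S\}
\]
contains every $w_k$. By (F1), each $z\in\mathcal K$ satisfies
\begin{equation}\label{net}
\nu\{u:\ip uz<0\}<\epsilon_j .
\end{equation}
Intersect $\mathcal K$ with each of the $2^d$ facets of the unit $\ell_1$-ball, and apply (F2). We obtain at most $C(p/\epsilon_j)^m$ simplices. Each nonzero $w_k$ can be written as
\[
w_k=\sum_{h=1}^d\lambda_{kh}z_h,\qquad 0\le\lambda_{kh}\le\sqrt d,
\]
where $z_1,\dots,z_d\in\mathcal K$ span one of these simplices and $\|z_h\|\le1$. Fix one such representation for each $k$.

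Put $\theta=M^{-7}/d$, and cover $[0,\sqrt d]$ by at most $Cp$ intervals $[0,\theta],(\theta,2\theta],(2\theta,4\theta],\dots$. Place two indices in the same class if they use the same simplex and, for each $h$, their $h$-th coefficients lie in the same interval. The zero vectors form one more class, which is never bad. Since $d\le4m$, the number of classes is at most
\[
C(p/\epsilon_j)^mp^d\le CC_1^{-m}j\le j
\]
for a suitable $C_1$. Hence some class contains $b$ remaining indices, and we take these as the group. For $k,k'$ in this group, $\lambda_{kh}\le2\lambda_{k'h}+\theta$. If $\ip u{z_h}\ge0$ for all $h$, it follows that $\ip u{w_k}\le2\ip u{w_{k'}}+M^{-7}$. The claim now follows from \eqref{net}.

Forming this group multiplies the total weight by at most $1+d\epsilon_j$. If $z$ groups are bad for some $u\in U_0$ at the end, then
\[
2^z\le|U_0|\exp\Big(d\sum_{j=1}^M\epsilon_j\Big).
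\]
Since $\ln|U_0|\le Cp$ and $\sum_{j\le M}j^{-1/m}\le M^{1-1/m}(1+\ln M)$, we get $z\le Cp^6M^{1-1/m}$.
\end{proof}

We now construct the program. Put $w_i=\alpha(t_i)/\max_{k\in Z}\|\alpha(t_k)\|$ for $i\in Z$. The denominator is nonzero under the Slater condition assumed below.

\smallskip
\emph{Blocks.} For $0\le l\le2p$, put $k_l(i)=\lfloor i/2^{2p-l}\rfloor$. The $2^l$ sets $\{i\in Z:k_l(i)=k\}$ are the \emph{blocks of level $l$}, and $k$ is the \emph{index} of the block. The blocks of level $2p$ are single points.

\smallskip
\emph{Cells.} For $l\le p$, the \emph{cells of level $l$} are the blocks of level $l$. For $l>p$, represent each block by the vector $w_i$ of its first element, and apply Lemma \ref{part} with $b=2^{l-p}$. A cell is then the union of the blocks in one group. Every level has at most $M$ cells.

\smallskip
\emph{Local coordinates.} Let $I$ be a block or a cell. Among the bases of $\operatorname{span}\{w_i:i\in I\}$ that consist of vectors $w_i$ with $i\in I$, choose one, $w_{i_1},\dots,w_{i_k}$, spanning the largest volume. By Cramer's rule,
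\begin{equation}\label{coord}
w_i=\sum_{h=1}^ky^I_h(i)\,w_{i_h},\qquad y^I(i)\in[-1,1]^d\qquad(i\in I),
\end{equation}
where the unused coordinates are zero. We write $y_l(i)=y^I(i)$ when $I$ is the block of level $l$ containing $i$.

\smallskip
\emph{The space $V$.} Let $D=C_2p^2$, where the integer $C_2$ depends only on $n$ and is fixed in Lemma \ref{poly}. Let $\mathcal P$ be the space of real polynomials of degree at most $2D$ in $d$ variables. Let $V\subset\R^Z$ be spanned by the following functions of $i$, with $\pi\in\mathcal P$:
\begin{itemize}
\item[(V1)] $\one_G(i)\,\pi(y^G(i))$, where $G$ is a cell of any level;
\item[(V2)] $\psi(k_l(i))\,\pi(y_l(i))$, where $\psi\in\mathcal T$ and $p<l\le2p$;
\item[(V3)] $\one\big[k_l(i)\equiv k\pmod{\mu2^{\lfloor l/2\rfloor}}\big]\,\pi(y_l(i))$, where $p<l\le2p$, $1\le\mu\le p^3$, and $k$ is any residue.
\end{itemize}
The family (V3) is needed only for part (ii) of the main theorem. Since $\dim\mathcal P\le Cp^{2n+2}$,
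\[
\dim V\le\big((2p+1)M+p(4M+3)+p^7M\big)\dim\mathcal P\le C_3Mp^{2n+9},
\]
where $C_3\ge1$ depends only on $n$. Given a large $K$, let $p$ be the largest integer with $C_32^pp^{2n+9}\le K$. Then
\begin{equation}\label{KM}
\dim V\le K,\qquad p\le\log_2K,\qquad M\ge\frac{K}{C(\ln K)^{2n+9}} .
\end{equation}

Let $v(i)\in\R^{\dim V}$ list the values at $i$ of a basis of $V$. Our semidefinite program is
\[
(SP_K)\qquad
\begin{array}{rl}
\min&c^\top x\\[2pt]
\text{s.t.}&\displaystyle a_0(t_i)-\sum_{j=1}^na_j(t_i)x_j=v(i)^\top Yv(i),\quad i\in Z,\\[2pt]
&Y\succeq0 .
\end{array}
\]
Its constraints depend only on the samples $\alpha(t_i)$. The projection of its feasible set onto the variable $x$ is
\[
F_K=\{x:s_x\in\Sigma(V)\}.
\]
This set is convex. It is also closed: the matrix $\sum_iv(i)v(i)^\top$ is positive definite, so the equations bound $Y$ whenever $x$ is bounded.

\section{Error Analysis and Algorithm}\label{s5}

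We measure the error as in \cite{XDY}.

\begin{defi}
Points $x^K$ are \emph{$\varepsilon_K$-optimal solutions} of $(P)$ if there is a constant $\Gamma$, independent of $K$, such that
\[
|c^\top x^K-v(P)|\le\Gamma\varepsilon_K\qquad\text{and}\qquad\dist(x^K,F(P))\le\Gamma\varepsilon_K .
\]
\end{defi}

Throughout this section we assume the following smoothness condition.

\begin{itemize}
\item[(A$_r$)] There are $L>0$ and $r\in[1,2]$ such that $\|\alpha(t)\|\le L$ on $T$, and one of the following holds:
\begin{itemize}
\item $r=1$ and $\alpha$ is $L$-Lipschitz on $T$;
\item $\alpha$ extends to a continuous $2\pi$-periodic function with
\[
\|\alpha(t+h)-2\alpha(t)+\alpha(t-h)\|\le L|h|^r\qquad\forall t,h\in\R .
\]
\end{itemize}
\end{itemize}
Periodic data with Lipschitz derivatives satisfy (A$_2$). Let
\[
\mathcal F=\{f=L^{-1}\ip u\alpha:\ \|u\|\le1,\ f\ge0\text{ on }T\}.
\]
Every $f\in\mathcal F$ satisfies $0\le f\le1$, and $f_i=\ip{u'}{w_i}$ for some $u'$ with $\|u'\|\le1$. If $x\in F(P)$, then $s_x/(L\|(1,x)\|)\in\mathcal F$.

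\begin{lem}\label{basic}
Let $f=L^{-1}\ip u\alpha$ with $\|u\|\le1$.
\begin{itemize}
\item[(a)] If $f\ge0$ on $T$, then $f(t')\le2f(t)+|t'-t|^r$ for all $t,t'\in T$.
\item[(b)] $\min_Tf\ge\min_{i\in Z}f_i-40M^{-2r}$.
\end{itemize}
\end{lem}

\begin{proof}
Every point of $T$ is within $2\pi/N$ of the grid, and $(2\pi)^r\le40$. In the Lipschitz case both statements follow at once. In the other case,
\[
f(t+h)\le2f(t)-f(t-h)+|h|^r .
\]
For (a), use $f(t-h)\ge0$. For (b), let $t$ minimize $f$, let $t+h$ be a nearest grid point, and use $f(t-h)\ge f(t)$.
\end{proof}

For $f\in\mathcal F$ and $\delta>0$, call a set $I\subset Z$ \emph{$\delta$-flat} if
\[
\max_If\le202\big(\min_If+\delta\big).
\]
Let $l(\delta)$ be the least $l\in\{0,\dots,2p\}$ with $2^{-rl}\le\delta$, and let $l(\delta)=2p$ if there is none. Then $l(\delta)\le p$ exactly when $\delta\ge M^{-r}$, and
\begin{equation}\label{level}
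\delta<2^{-r(l(\delta)-1)}\qquad\text{whenever }l(\delta)\ge1 .
\end{equation}
By Lemma \ref{basic}(a), every block $I$ of level $l(\delta)$ satisfies
\begin{equation}\label{blockflat}
\max_If\le2\min_If+40\delta .
\end{equation}
(At level $2p$ this is trivial.) In particular, these blocks are $\delta$-flat. We put
\[
g_\delta=\tanh^2(f/\delta),\qquad\eta=M^{-14}.
\]
Since $1-\tanh^2z\le4e^{-2z}$ for $z\ge0$, we have
\begin{equation}\label{high}
|g_\delta(i)-1|\le\eta\qquad\text{whenever }f_i\ge6p\delta .
\end{equation}

\begin{lem}\label{poly}
For a suitable constant $C_2$, the following holds. If $f\in\mathcal F$ and a block or cell $I$ is $\delta$-flat, then there are real polynomials $\tau_I,\rho_I$ on $\R^d$, of degree at most $D=C_2p^2$, such that
\[
|\tau_I(y^I(i))^2-g_\delta(i)|\le\eta\quad(i\in I),\qquad
|\tau_I^2+\rho_I^2-1|\le\eta\quad\text{on }[-1,1]^d .
\]
\end{lem}

\begin{proof}
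If $\min_If\ge6p\delta$, take $\tau_I=1$ and $\rho_I=0$, and use \eqref{high}.

Otherwise $f\le202(6p+1)\delta$ on $I$. By \eqref{coord}, $f_i/\delta=\ip\xi{y^I(i)}$ for $i\in I$, where $\xi_h=f_{i_h}/\delta$ and the unused coordinates of $\xi$ are zero. On the whole cube $[-1,1]^d$,
\[
|\ip\xi y|\le W:=202d(6p+1).
\]

We use Bernstein's theorem \cite[Theorem 8.2]{Tref}. It states that a function which is analytic and bounded by $A$ inside the ellipse with foci $\pm1$ and semi-axis sum $\gamma>1$ is approximated on $[-1,1]$, by a polynomial of degree $D$, with error at most $2A\gamma^{-D}/(\gamma-1)$. The functions $\tanh$ and $\sech$ are analytic and bounded by $2$ in the strip $|\operatorname{Im}z|\le\pi/4$. After rescaling $[-W,W]$ to $[-1,1]$, we may take $\gamma=1+1/(2W)$. The error is then at most $8W\gamma^{-D}$, which is at most $\eta/6$ when $C_2$ is large.

Let $\tau_I$ and $\rho_I$ be these two approximating polynomials, composed with $y\mapsto\ip\xi y$. On the cube, their squares differ from $\tanh^2\ip\xi y$ and $\sech^2\ip\xi y$ by at most $\eta/2$. Both claims follow, since $\tanh^2+\sech^2=1$.
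\end{proof}

For $g\in\R^Z$, define the \emph{defect}
\[
\Delta(g)=\inf\{\varepsilon\ge0:g+\varepsilon\in\Sigma(V)\}.
\]
Since $1\in V$, we have $g+\varepsilon\in\Sigma(V)$ for every $\varepsilon>\Delta(g)$. The function $\Delta$ is subadditive and positively homogeneous.

\begin{lem}\label{defect}
\begin{itemize}
\item[(a)] $\Delta(g)\le3M\|g\|_\infty$ for every $g\in\R^Z$.
\item[(b)] For every $f\in\mathcal F$,
\[
\Delta(f)\le\int_{M^{-6}}^{M^6}\Delta(g_\delta)\,d\delta+6M^{-5}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Taking $l=2p$ in (V2) shows that $\mathcal T\subset V$. Put $A=\|g\|_\infty$. By Lemma \ref{singer},
\[
g+A+\beta\sum_{j\in Z}(g_j+A)=\sum_{j\in Z}(g_j+A)|\phi_j|^2\in\Sigma(V).
\]
Hence $\Delta(g)\le(1+2\beta N)A\le3MA$.

(b) Put $\kappa=\int_0^\infty z^{-2}\tanh^2z\,dz$. The bounds $\tanh(1)\min(z,1)\le\tanh z\le\min(z,1)$ give $1\le\kappa\le2$. A change of variable shows that
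\begin{equation}\label{scales}
\kappa f=\int_0^\infty g_\delta\,d\delta .
\end{equation}
Since $0\le g_\delta\le\min(1,\delta^{-2})$, the integrals over $(0,M^{-6})$ and $(M^6,\infty)$ each have sup norm at most $M^{-6}$. By (a), each has defect at most $3M^{-5}$. Part (a) also shows that $\Delta$ is continuous. Applying subadditivity to Riemann sums on $[M^{-6},M^6]$ gives the claim.
\end{proof}

The next lemma is the main estimate.

\begin{lem}\label{uncond}
Let $f\in\mathcal F$.
\begin{itemize}
\item[(a)] $\Delta(g_\delta)\le6M^{-12}$ for $\delta\ge M^{-r}$.
\item[(b)] $\Delta(f)\le Cp^7M^{-r-1/m}$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $\delta\ge M^{-6}$ and put $l=l(\delta)$. Let $\mathcal G$ be the set of $\delta$-flat cells of level $l$. Let $\mathcal B$ be the set of blocks of level $l$ contained in the other cells of that level. The members of $\mathcal G$ and $\mathcal B$ partition $Z$, and all of them are $\delta$-flat. Write $k(I)$ for the index of a block $I$. With the polynomials of Lemma \ref{poly}, define
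\[
h(i)=\sum_{G\in\mathcal G}\one_G(i)\,\tau_G(y^G(i))^2
+\sum_{I\in\mathcal B}\Big(|\phi_{k(I)}(k_l(i))|^2\,\tau_I(y_l(i))^2+\beta\,\rho_I(y_l(i))^2\Big).
\]
If $l\le p$, then $\mathcal B$ is empty. Thus $h\in\Sigma(V)$ by (V1) and (V2). By Lemma \ref{singer},
\[
h(i)=\sum_{G\in\mathcal G}\one_G(i)\,\tau_G(y^G(i))^2+\sum_{I\in\mathcal B}\one_I(i)\,\tau_I(y^I(i))^2
+\beta\sum_{I\in\mathcal B}(\tau_I^2+\rho_I^2)(y_l(i)).
\]
The first two sums together differ from $g_\delta(i)$ by at most $\eta$. In the third sum, $y_l(i)\in[-1,1]^d$ for every $i$, so each term differs from $1$ by at most $\eta$. Since $\beta|\mathcal B|\le M$,
\[
\big\|h-g_\delta-\beta|\mathcal B|\big\|_\infty\le2M\eta .
\]
Lemma \ref{defect}(a) now gives
\begin{equation}\label{onescale}
\Delta(g_\delta)\le\frac{|\mathcal B|}M+6M^{-12}.
\end{equation}
For $\delta\ge M^{-r}$ we have $\mathcal B=\emptyset$, which proves (a).

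Now let $M^{-6}\le\delta<M^{-r}$, so that $l>p$. Suppose that the representatives of the blocks in a cell satisfy \eqref{good}. Using \eqref{blockflat} twice, we get for any $i,i'$ in this cell
\[
f_i\le2\big(2(2f_{i'}+40\delta)+\delta\big)+40\delta=8f_{i'}+202\delta .
\]
Such a cell is therefore $\delta$-flat. By Lemma \ref{part} and \eqref{level},
\[
|\mathcal B|\le Cp^6M^{1-1/m}\,2^{l-p}\le Cp^6M^{-1/m}\delta^{-1/r}.
\]
In this range $\delta^{-1/r}\le M^{1-r}\delta^{-1}$, because $r\ge1$. Hence Lemma \ref{defect}(b) and \eqref{onescale} give
\[
\Delta(f)\le Cp^6M^{-r-1/m}\int_{M^{-6}}^{M^{-r}}\frac{d\delta}\delta+6M^{-6}+6M^{-5}\le Cp^7M^{-r-1/m}.\qedhere
\]
\end{proof}

Under a growth condition, the term $|\mathcal B|/M$ in \eqref{onescale} can be avoided. The arrangement of indices by residues in the next proof is in the spirit of the square-root constructions in \cite{KSZ,LWW}.

\begin{lem}\label{growth}
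Let $f\in\mathcal F$. Suppose that $f(t)\ge\gamma\dist(t,T^*)^{2r}$ on $T$, for some $\gamma>0$ and some finite nonempty set $T^*\subset T$. Then $\Delta(f)\le12M^{-5}$ for all sufficiently large $p$.
\end{lem}

\begin{proof}
By Lemmas \ref{defect}(b) and \ref{uncond}(a), it suffices to prove that $\Delta(g_\delta)\le6M^{-12}$ for $\delta<M^{-r}$. Put $l=l(\delta)>p$ and $l'=\lceil l/2\rceil\le p$. Call the blocks of level $l'$ \emph{rows}. Call a row \emph{low} if it contains an $i$ with $f_i<6p\delta$. For such an $i$, \eqref{level} gives
\[
\dist(t_i,T^*)\le(6p\delta/\gamma)^{1/(2r)}\le2(6p/\gamma)^{1/(2r)}\,2^{-l'} .
\]
The rows correspond to consecutive intervals of length $2\pi2^{-l'}$. So there are at most $|T^*|\big(2+(6p/\gamma)^{1/(2r)}\big)$ low rows. For large $p$ this number is at most $p$, uniformly in $\delta$.

The product of the positive differences between indices of low rows is less than $2^{p^3}$. On the other hand, $\operatorname{lcm}(1,\dots,k)\ge2^k$ for $k\ge7$ \cite{Nair}. Hence some $\mu\le p^3$ divides none of these differences. Since $l-l'=\lfloor l/2\rfloor$, the blocks of level $l$ inside the low rows have distinct indices modulo $\mu2^{\lfloor l/2\rfloor}$.

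If $k_l(i)$ is congruent modulo $\mu2^{\lfloor l/2\rfloor}$ to the index of one of these blocks $I$, put
\[
\tau(i)=\tau_I(y_l(i)),\qquad\rho(i)=\rho_I(y_l(i)).
\]
Otherwise put $\tau(i)=1$ and $\rho(i)=0$. By (V3), the functions $\tau$, $\tau^2$ and $\tau\rho$ belong to $V$. By Lemma \ref{poly}, $|\tau^2+\rho^2-1|\le\eta$ on $Z$, and $|\tau^2-g_\delta|\le\eta$ on the low rows.

Let $\chi$ be the indicator of the union of the rows that are not low. Then $\chi\in V$ by (V1), and $\chi^2=\chi$. Therefore the function
\[
h=\Big(\chi-\frac{\tau^2}2\Big)^2+\frac34\tau^2+\frac14(\tau\rho)^2
=\chi+(1-\chi)\tau^2+\frac14\tau^2(\tau^2+\rho^2-1)
\]
belongs to $\Sigma(V)$. Using \eqref{high} on the rows that are not low, we get $\|h-g_\delta\|_\infty\le2\eta$. By Lemma \ref{defect}(a), $\Delta(g_\delta)\le6M\eta\le6M^{-12}$.
\end{proof}

We next turn these estimates into a comparison of feasible sets.

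\begin{lem}\label{sets}
Suppose that $\sigma:=\min_Ts_{\hat x}>0$ for some $\hat x$, and that $M^r\ge6pL\|(1,\hat x)\|/\sigma$.
\begin{itemize}
\item[(a)] We have $\hat x\in F_K$. If $x\in F(P)$, $\lambda\in[0,1]$ and $\lambda\sigma>24p\,\Delta(s_x)$, then $(1-\lambda)x+\lambda\hat x\in F_K$.
\item[(b)] If $x\in F_K$, then $\dist(x,F(P))\le40\,\sigma^{-1}L\,\|(1,x)\|\,\|x-\hat x\|\,M^{-2r}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Put $f=s_{\hat x}/(L\|(1,\hat x)\|)\in\mathcal F$ and $\delta_0=\sigma/(6pL\|(1,\hat x)\|)$. Then $M^{-r}\le\delta_0\le1$ and $f\ge6p\delta_0$. By \eqref{scales},
\[
\kappa f-\delta_0=\int_0^{\delta_0}(g_\delta-1)\,d\delta+\int_{\delta_0}^{M^6}g_\delta\,d\delta+\int_{M^6}^\infty g_\delta\,d\delta .
\]
Use \eqref{high} and Lemma \ref{defect}(a) on the first term, Lemma \ref{uncond}(a) on the second, and Lemma \ref{defect}(a) on the third. This gives
\[
\Delta(\kappa f-\delta_0)\le3M^{-13}+6M^{-6}+3M^{-5}<\tfrac12M^{-2}\le\tfrac12\delta_0 .
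\]
Since $\kappa\le2$, it follows that $f-\delta_0/4\in\Sigma(V)$, that is, $s_{\hat x}-\sigma/(24p)\in\Sigma(V)$. In particular $\hat x\in F_K$. Finally,
\[
s_{(1-\lambda)x+\lambda\hat x}=\Big((1-\lambda)s_x+\frac{\lambda\sigma}{24p}\Big)+\lambda\Big(s_{\hat x}-\frac\sigma{24p}\Big),
\]
and both terms lie in $\Sigma(V)$.

(b) If $x\in F_K$, then $s_x\ge0$ on the grid. By Lemma \ref{basic}(b), $s_x\ge-e$ on $T$, where $e=40L\|(1,x)\|M^{-2r}$. Hence $(1-\lambda)x+\lambda\hat x\in F(P)$ for $\lambda=e/(e+\sigma)\le e/\sigma$.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $\omega=8n+36$. Suppose that
\begin{itemize}
\item[(a)] condition (A$_r$) holds for some $r\in[1,2]$;
\item[(b)] there is a point $\hat x$ with $s_{\hat x}(t)>0$ for all $t\in T$;
\item[(c)] $S(P)$ is nonempty and bounded.
\end{itemize}
Then, for all large $K$, Program $(SP_K)$ has a matrix variable of order at most $K$ and attains its minimum. For any choice of optimal solutions $(x^K,Y^K)$:
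\begin{itemize}
\item[(i)] the points $x^K$ are $\dfrac{(\ln K)^\omega}{K^{r+1/m}}$-optimal solutions of $(P)$;
\item[(ii)] the points $x^K$ are $\dfrac{(\ln K)^\omega}{K^{2r}}$-optimal solutions of $(P)$ if, in addition, there are $x^*\in S(P)$, $\gamma>0$ and a finite nonempty set $T^*\subset T$ such that
\[
s_{x^*}(t)\ge\gamma\dist(t,T^*)^{2r}\qquad\forall t\in T .
\]
\end{itemize}
\end{thm}

\begin{proof}
The bound on the order is \eqref{KM}. Let $\varepsilon_K$ be the rate in (i) or (ii). Fix $x^*\in S(P)$, and in case (ii) let it be the point in the hypothesis. In this proof, $O(\cdot)$ may depend on $(P)$ but not on $K$. Lemma \ref{sets} applies for all large $K$.

By \eqref{KM}, $M^{-2r}=O(\varepsilon_K)$ in both cases. In case (i), Lemma \ref{uncond}(b) gives
\[
p\,\Delta(s_{x^*})=O(p^8M^{-r-1/m})=O(\varepsilon_K),
\]
because $8+(2n+9)(r+1/m)\le\omega$. In case (ii), Lemma \ref{growth} gives
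\[
p\,\Delta(s_{x^*})=O(pM^{-5})=O(M^{-2r})=O(\varepsilon_K).
\]
By Lemma \ref{sets}(a), there is therefore $\lambda_K=O(\varepsilon_K)$ such that
\[
\bar x^K=(1-\lambda_K)x^*+\lambda_K\hat x\in F_K,\qquad c^\top\bar x^K\le v(P)+O(\varepsilon_K).
\]

Fix $R$ larger than $\|\hat x\|$ and larger than $\max\{\|x\|:x\in S(P)\}$. We claim that, for large $K$, every $x\in F_K$ with $c^\top x\le c^\top\bar x^K$ has $\|x\|<R$. Suppose not. Since $\|\bar x^K\|<R$ and $F_K$ is convex, for infinitely many $K$ there is then $z^K\in F_K$ with $\|z^K\|=R$ and $c^\top z^K\le c^\top\bar x^K$. By Lemma \ref{sets}(b), every accumulation point of the $z^K$ is feasible for $(P)$. It has objective value at most $v(P)$ and norm $R$. This contradicts the choice of $R$.

As $F_K$ is closed, the claim shows that the minimum is attained and that $\|x^K\|<R$. Lemma \ref{sets}(b) gives $\dist(x^K,F(P))=O(M^{-2r})=O(\varepsilon_K)$. Finally,
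\[
v(P)-\|c\|\dist(x^K,F(P))\le c^\top x^K\le c^\top\bar x^K\le v(P)+O(\varepsilon_K).\qedhere
\]
\end{proof}

\begin{rem}
The hypotheses of the main theorem of \cite{XDY} imply (a)--(c) with $r=1$. Three of those hypotheses are not needed here: the condition $a_j(0)=a_j(2\pi)$, the condition $c\ne0$, and the existence of $\tilde x$ with $\sup_t\sum_ja_j(t)\tilde x_j<0$. The last of these forces $F(P)$ to be unbounded.
\end{rem}

\begin{cor}
Suppose that the functions $a_j$ have Lipschitz derivatives on $T$, with no periodicity assumed, and that (b) and (c) hold. Then Program $(SP_K)$, formed from the data $a_j(\pi-\pi\cos t)$, yields $(\ln K)^\omega K^{-2-1/m}$-optimal solutions of $(P)$.
\end{cor}

\begin{proof}
The substitution does not change $F(P)$. The new data are periodic and have Lipschitz derivatives, so they satisfy (A$_2$). Apply Theorem \ref{main}(i).
\end{proof}

The construction can be summarized as follows. It needs no knowledge of $r$, $L$, $\hat x$ or $T^*$.

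\begin{alg}\leavevmode
\begin{itemize}
\item[] \emph{Step 0:} Given $K$, choose $p$ as in Section \ref{s4}, and evaluate $a_0,\dots,a_n$ at the $4^p$ grid points.
\item[] \emph{Step 1:} For $p<l\le2p$, group the blocks of level $l$ into cells as in the proof of Lemma \ref{part}. Compute the local coordinates \eqref{coord} of all blocks and cells.
\item[] \emph{Step 2:} Choose a difference set $\Lambda$, and extract a basis of $V$ from (V1)--(V3).
\item[] \emph{Step 3:} Solve $(SP_K)$ and return $x^K$.
\end{itemize}
\end{alg}

\section{Comparison with Toeplitz Programs and Discretizations}\label{s6}

By the Fej\'er--Riesz theorem, the points $x$ feasible for the Toeplitz program of \cite{XDY} form a set
\begin{equation}\label{toep}
\hat F=\Big\{x:\sum_{j=1}^n\hat a_j(t)x_j\le\hat a_0(t)\ \ \forall t\in T\Big\},
\end{equation}
where the $\hat a_j$ are real trigonometric polynomials of degree at most $K$. In this section we show that no choice of these polynomials, however it depends on the data, matches $(SP_K)$ uniformly over Lipschitz data.

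\begin{thm}\label{lower}
Let $n\ge3$. For every large $K$ there are data with $a_0\equiv1$ and $B(0,1)\subset F(P)\subset B(0,2)$, satisfying (A$_1$) with $L\le CK^{1-1/(n-1)}$, for which the following hold.
\begin{itemize}
\item[(i)] Let $\hat F$ be any set of the form \eqref{toep}, or any set defined by at most $K$ linear inequalities in $x$. Then, for some unit vector $c$,
\[
\Big|\inf_{x\in\hat F}c^\top x-v(P)\Big|\ge C^{-1}K^{-2/(n-1)} .
\]
\item[(ii)] For every unit vector $c$,
\[
|v(SP_K)-v(P)|\le C(\ln K)^\omega K^{-1/(n-1)-1/m}.
\]
\end{itemize}
Since $m<n-1$, the error in (ii) is smaller by a power of $K$.
\end{thm}

\begin{proof}
Let $X$ be a maximal $h$-separated subset of the unit sphere of $\R^n$. Its cardinality is of order $h^{1-n}$. We may therefore choose $h\le1/2$, of order $K^{-1/(n-1)}$, such that $2K<|X|\le CK$.

Join two points of $X$ when their distance is at most $2h$. This graph is connected, because the closed balls of radius $h$ around $X$ cover the sphere. Walking around a spanning tree gives a closed polygonal curve through $X$ of length at most $4h|X|$. Let $a=(a_1,\dots,a_n)$ traverse this curve at constant speed, and put $a_0=1$. Then (A$_1$) holds with $L\le CK^{1-1/(n-1)}$. Put $E=\conv X$. We have $B(0,1-h^2/2)\subset E\subset B(0,1)$, and $F(P)$ is the polar body $E^\circ$. Thus $B(0,1)\subset F(P)\subset B(0,2)$.

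(i) Put $e=h^2/100$, and suppose that the error is at most $e/2$ for every unit vector $c$. Comparing support functions gives
\[
(1-e/2)F(P)\subset\hat F\subset(1+e/2)F(P).
\]
Hence the polar body $\hat E=\hat F^\circ$ is within Hausdorff distance $e$ of $E$.

Consider first a set of the form \eqref{toep}, and write $\hat a=(\hat a_1,\dots,\hat a_n)$. Since $B(0,1/2)\subset\hat F$, we have $\|\hat a\|\le2\hat a_0$. Since $\hat F$ is bounded, $\hat a_0$ is not identically zero. The quotient $z=\hat a/\hat a_0$ is bounded, so its singularities are removable and it defines a continuous closed curve. Moreover, $\hat E=\conv(\{0\}\cup z(T))$.

For each $v\in X$ there is thus a parameter $t_v$ with $\ip v{z(t_v)}\ge1-e$. As $\|z\|\le1+e$, we get
\begin{equation}\label{near}
\|z(t_v)\|\ge1-0.01h^2,\qquad\|z(t_v)-v\|^2\le5e<h^2/4 .
\end{equation}
In particular, the $t_v$ are distinct on the circle. Between two cyclically consecutive parameters $t_v$ and $t_{v'}$ there is a $t$ with $\|z(t)-v\|=h/2$. At this point $\dist(z(t),X)\ge h/2$. Choose a convex combination $w=\sum_{u\in X}\lambda_uu$ within distance $e$ of $z(t)$. Then
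\[
1-\|w\|^2=\sum_{u\in X}\lambda_u\|u-w\|^2\ge(h/2-e)^2\ge0.24h^2 ,
\]
so $\|z(t)\|\le1-0.11h^2$.

It follows that $\|z\|$ takes the value $\varrho=1-0.05h^2$ at no fewer than $2|X|$ points of the circle. These points are zeros of $\|\hat a\|^2-\varrho^2\hat a_0^2$. This trigonometric polynomial has degree at most $2K$, and it is nonzero by \eqref{near}. Hence $2|X|\le4K$, a contradiction.

If $\hat F$ is defined by at most $K$ linear inequalities, then $\hat E$ is the convex hull of $0$ and at most $K$ points. The argument for \eqref{near} places one of these points at distance less than $h/2$ from each $v\in X$. Thus $|X|\le K$, which is again a contradiction.

(ii) Take $\hat x=0$, $\sigma=1$ and $r=1$. By \eqref{KM}, $M\ge6pL$ for large $K$, so Lemma \ref{sets} applies. Together with Lemma \ref{uncond}(b), it gives
\[
(1-\lambda)F(P)\subset F_K\qquad\text{with }\lambda=CLp^8M^{-1-1/m}<1 .
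\]
By Lemma \ref{sets}(b), every $x\in F_K$ with $\|x\|\le3$ is within distance $CLM^{-2}<1$ of $F(P)$. So $F_K$ has no point of norm $3$. Since $F_K$ is convex and contains $0$, it lies in $B(0,3)$. The Hausdorff distance between $F_K$ and $F(P)$ is therefore at most $CLp^8M^{-1-1/m}$, and (ii) follows from \eqref{KM}.
\end{proof}

\section{Conclusions}\label{s7}

We have replaced the Toeplitz matrix of \cite{XDY} by a matrix of no larger order, built from a difference set and from a partition adapted to the constraints. For Lipschitz data, the error falls from $\ln K/K$ to $K^{-1-1/\lfloor n/2\rfloor}$, and to $K^{-2}$ under quadratic growth, both up to logarithmic factors. For $n\ge3$, the first rate cannot be attained uniformly by changing the coefficients of the Toeplitz program or by choosing $K$ grid points.

Several questions remain. We do not know the best exponent among all semidefinite programs of order $K$, or whether it tends to $1$ as $n$ grows. We have not improved the rates that \cite{XDY} gives for data with two or more Lipschitz derivatives. Finally, our results are asymptotic and the logarithmic factors are large, so a practical version would need a more economical space $V$.

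\end{document}
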